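# Volume Minimization without Spurious Local Minima: The Landscape of End-to-end Label-noise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Volume minimization identifies the label-noise transition matrix without anchor points. The known guarantee concerns the global optimum of a nonconvex program, whereas training searches for a local optimum. This paper determines when the two agree. The sufficiently scattered assumption asks the cone of clean posteriors to contain a ball of radius 1. We prove that if it contains the nonnegative part of the ball of radius $r$, then the true simplex is the only local minimum of the volume whose vertices have norm below $r/2$ in clean coordinates. Every other critical point in that range is a strict saddle. The constant 2 is optimal, and the threshold does not depend on the number of classes. When $r$ exceeds twice the largest column norm of the inverse transition matrix, this range covers the whole parameter space of VolMinNet. We extend the result to its population training objective with a small regularization weight. We also show that the original assumption alone permits spurious local minima.

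## 1 Introduction

Cheaply collected labels are often wrong. When the errors depend only on the true class, they are described by a *transition matrix* $T$. Knowing $T$ allows the loss to be corrected so that the learned classifier is statistically consistent (Liu & Tao, 2016; Patrini et al., 2017).

The classical estimators of $T$ need *anchor points*, which are instances whose class is certain. Li et al. (2021) removed this requirement. The noisy posteriors lie in the simplex spanned by the columns of $T$. If the clean posteriors are *sufficiently scattered*, this is the enclosing simplex of least volume. Their method, VolMinNet, trains a classifier and a matrix $\hat T$ together by gradient descent on the cross-entropy plus $\lambda\log\det\hat T$.

Their theorem, however, is about the global optimum of a constrained problem. Finding a smallest enclosing simplex is NP-hard in general (Packer, 2002). Moreover, the training objective has no global minimum, because it tends to $-\infty$ as $\hat T$ approaches the uniform matrix. A guarantee for this objective must therefore address its local minima.

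**Motivation.** A locally smallest simplex touches the convex hull of the data at the centroids of its facets (Klee, 1986). Near the uniform distribution, the hull of scattered posteriors coincides with the whole probability simplex. A facet that touches the hull in this region cannot cut off any true vertex, even if no instance is near a vertex. The difficulty is that the facet centroids of a wrong simplex can be far from this region. We show that a reweighting produces other contact points that lie inside it. Every critical simplex of moderate size therefore contains the true one. If the containment is strict, an explicit deformation lowers the volume.

This gives three results:

- The volume criterion has no spurious local minima within an explicit range (Theorem 1).
- The local minima of the population training objective converge to the truth as $\lambda\to0$ (Theorem 2).
- The range in Theorem 1 is optimal (Theorem 3).

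To our knowledge, these are the first results that exclude spurious local minima of the enclosing-simplex volume under a scattering condition, without anchor points.

Section 2 reviews volume minimization, and Section 3 describes its critical points. Section 4 states the results, and Section 5 discusses earlier work. Section 6 treats the standard noise models and the boundary of the parameter space. Section 7 concludes. The proofs are in the appendix.

## 2 Label-Noise Learning with Volume Minimization

There are $C$ classes. We write $e_j$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector and $\Delta$ for the probability simplex. An all-ones matrix is denoted by $J$, and $U=J/C$. The norm $\|\cdot\|$ is either $\ell_1$ or $\ell_2$, with the same choice throughout. *Stochastic* means nonnegative with columns summing to one.

The clean posterior is $\eta(x)\in\Delta$ and the noisy posterior is $\tilde\eta(x)=T\eta(x)$, where $T$ is stochastic and invertible. The noise rate of class $j$ is $1-T_{jj}$. As in Li et al. (2021), $T$ is *diagonally dominant* if $T_{jj}>T_{ij}$ for all $i\ne j$. Let $\mathcal K$ be the closed convex cone generated by the support of $\eta(X)$. Anchor points correspond to $\mathcal K=\mathbb R^C_+$.

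An invertible matrix $\hat T$ with columns summing to one is *enclosing* if $\hat T^{-1}\tilde\eta(X)\ge0$ almost surely. Its entries may have either sign. The volume criterion is
$$\min\ |\det\hat T|\quad\text{over enclosing }\hat T.\tag{1}$$

VolMinNet writes each ratio $\hat T_{ij}/\hat T_{jj}$, $i\ne j$, as the sigmoid of a free weight. The invertible matrices obtained in this way form the set
$$\mathbb T^\circ=\{\text{invertible, diagonally dominant stochastic matrices with positive entries}\}.$$
This set is open among matrices with columns summing to one, and the weights are smooth coordinates on it. The population training objective is
$$\mathcal L_\lambda(\hat T,h)=\mathbb E\big[-\log(\hat Th(X))_{\tilde Y}\big]+\lambda\log|\det\hat T|,\tag{2}$$
where $\tilde Y$ is the noisy label, $\hat T\in\mathbb T^\circ$, and $h$ is any measurable map into $\Delta$. Local minima refer to the uniform norm on $h$. A pair $(\hat T,h)$ is *stationary* if $h$ is optimal for $\hat T$ and the derivative in $\hat T$ along $\mathbb T^\circ$ vanishes. Every local minimum is stationary, since (2) is convex in $h$.

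## 3 Critical Points of the Volume

For the analysis, we express a candidate $\hat T$ in clean coordinates:
$$A=\hat T^{-1}T,\qquad B=A^{-1}=T^{-1}\hat T .$$
The rows $a_i$ of $A$ describe the facets of the candidate simplex, and the columns $B_i$ of $B$ are its vertices. Problem (1) maximizes $|\det A|$ over the convex set
$$\mathcal A=\{A:\ \mathbf 1^\top A=\mathbf 1^\top,\ \ Av\ge0\text{ for all }v\in\mathcal K\}.$$

**Definition 1 (critical point).** An enclosing $\hat T$ is *critical* if $\operatorname{tr}(B(A'-A))\le0$ for all $A'\in\mathcal A$.

The trace is the directional derivative of $\log|\det A|$, so every local minimum of (1) is critical. Every stochastic matrix belongs to $\mathcal A$. Maximizing over stochastic $A'$, one column at a time, shows that a critical point satisfies
$$\sum_{j}\max_i B_{ji}\le C.\tag{3}$$

We measure the strength of the noise by
$$\kappa=\max_k\|T^{-1}e_k\|.$$
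By convexity, $\|B_i\|\le\kappa$ for every stochastic $\hat T$. Taking $\hat T=T$ shows that $\kappa\ge1$. If all noise rates are at most $\rho<1/2$, then $\|Tx\|_1\ge(1-2\rho)\|x\|_1$. In that case $\kappa\le1/(1-2\rho)$ for any number of classes.

## 4 Theoretical Results

The results use a quantitative form of the scattering assumption.

**Definition 2 ($r$-scattered).** The clean posterior is *$r$-scattered* if $\mathcal K$ contains
$$\mathcal R_r=\{v\ge0:\ \|v-\mathbf 1\|\le r\}.$$
The scattering is *witnessed* if there are finitely many sets $G_l$ of positive probability whose class proportions $\mathbb E[\eta(X)\mid X\in G_l]$ generate a cone containing $\mathcal R_r$.

Scattering is always witnessed when $\eta(X)$ takes finitely many values. The next proposition relates the definition to earlier assumptions.

**Proposition 1.**

(a) *Anchor points imply $r$-scattering for every $r$.*

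(b) *For the $\ell_2$ norm and $r<\sqrt C$, the set $\mathcal R_r$ generates the cone $\{v\ge0:\mathbf 1^\top v\ge\sqrt{C-r^2}\,\|v\|_2\}$.*

(c) *Suppose the support of $\eta(X)$ consists of all uniform distributions on $k$ classes, where $1\le k\le(C-r\sqrt C)/(1+r)$. Then the posterior is $r$-scattered.*

By (b), the case $r=1$ is the first condition in the sufficiently scattered assumption of Li et al. (2021). For $r>1$, the $\ell_2$ condition is the expanded sufficiently scattered condition, which implies both of their conditions (see Barbarino et al., 2025). By (c), for fixed $r$ the condition can hold when no posterior probability exceeds about $(1+r)/C$. It is thus far weaker than the anchor-point assumption.

The main result describes all critical points of moderate size.

**Theorem 1.** *Let the clean posterior be $r$-scattered with $r>1$. Then $T$ is a strict local minimum of (1). Let $\hat T$ be any critical point with $\max_i\|B_i\|<r/2$. Then one of the following holds:*

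(i) *$\hat T$ equals $T$ up to the order of its columns.*

(ii) *$\hat T$ is a strict saddle: there is a smooth curve $\hat T_t$ of enclosing matrices, defined for small $|t|$, with $\hat T_0=\hat T$ and*
$$\det\hat T_t=\frac{\det\hat T}{1+t^2}.$$

*If $\hat T$ is stochastic and all noise rates are below $1/2$, then (i) holds.*

When $r>2\kappa$, the size condition holds for every stochastic matrix. If $T$ is also diagonally dominant, then no matrix in $\mathbb T^\circ$ other than $T$ is a local minimum of the volume.

The noise bound $1/2$ in the last claim cannot be relaxed. Take $C=3$, anchor points, and $T=(I+P)/2$ with $P$ a cyclic shift. Then $\hat T=I$ is critical, because $B=I-P+P^2$ satisfies (3) and $\mathcal A$ contains only stochastic matrices.

The result extends to the objective used for training.

**Theorem 2.** *Let $T\in\mathbb T^\circ$, and let the clean posterior be $r$-scattered with $r>2\kappa$. Then $\mathcal L_\lambda$ has a local minimum for all small $\lambda>0$.*

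(a) *Suppose the scattering is witnessed. There are $K,\lambda_0>0$ such that, for $0<\lambda<\lambda_0$, every local minimum $(\hat T,h)$ satisfies*
$$\max_{i,j}|\hat T_{ij}-T_{ij}|\le K\lambda,\qquad\|h(X)-\eta(X)\|\le K\lambda\quad\text{almost surely}.$$

(b) *Suppose instead that all noise rates are below $1/2$. For all $\varepsilon,d>0$ there is $\lambda_0>0$ such that the following holds for $0<\lambda<\lambda_0$. Every local minimum, and every stationary point with $|\det\hat T|\ge d$, satisfies these bounds with $\varepsilon$ in place of $K\lambda$.*

Neither part assumes that $\hat T$ starts near $T$, and part (a) allows noise rates above $1/2$.

The additional scattering is necessary.

**Theorem 3.** *Use the $\ell_2$ norm.*

(a) *Let $R>1$ and $0<r<2R$. There are $C$ and an $r$-scattered posterior such that, for every $T$, problem (1) has a strict local minimum with $\max_i\|B_i\|<R$ that is not a column permutation of $T$.*

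(b) *Let $n$ be 1 or a prime power, $C=n^2+n+1$, $0<r<\sqrt{n+1}$ and $\varepsilon>0$. There are $T\in\mathbb T^\circ$ with $\kappa<\sqrt{n+2}+\varepsilon$ and an $r$-scattered posterior such that (1) has a strict local minimum $\hat T\ne T$ in $\mathbb T^\circ$. This $\hat T$ is a limit of local minima of $\mathcal L_\lambda$ as $\lambda\to0$.*

Part (a) shows that the constant 2 in Theorem 1 is optimal. Part (b) shows that, even within the parameter space of VolMinNet, the radius must grow linearly with $\kappa$. With $r>1$, it also shows that the sufficiently scattered assumption does not exclude spurious local minima.

## 5 Related Works

Most guarantees for estimating the transition matrix rely on anchor points (Liu & Tao, 2016; Patrini et al., 2017; Zhang et al., 2021). The recent finite-sample bounds of de Juan et al. (2026) have a bias that measures the distance from that assumption. Zhu et al. (2021) assume instead that neighboring instances share a clean label. The criterion and objective studied here are those of Li et al. (2021).

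The volume criterion goes back to Craig (1994). Fu et al. (2015) and Lin et al. (2015) proved that its global optimum is correct under sufficient scattering. The $\ell_2$ form of Definition 2 is equivalent to the purity level of Lin et al. (2015). Barbarino et al. (2025) used it to prove that the global optimum is robust to perturbations. These results do not address local optima. Other provable methods avoid descent on the volume by computing faces of the data hull (Ge & Zou, 2015; Lin et al., 2018).

Several ingredients are classical. The centroid condition is due to Klee (1986), and Lemma 3 below is a simple partial converse. The enclosing constraints are known to be convex in the inverse matrix (Chan et al., 2009). The closest landscape result we know concerns the largest *inscribed* simplex when anchor points exist (Chan et al., 2011). Lemma 4 is the usual convergence argument for penalty methods. The diagonal objective in Section 6 is related in spirit to trace regularization (Tanno et al., 2019).

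## 6 Examples

### 6.1 Standard noise models

The table evaluates the condition $r>2\kappa$ in the $\ell_2$ norm for $C=100$ and the four noise models of Li et al. (2021). By Proposition 1(b), the hull of the posteriors must contain all probability vectors up to a norm slightly above the last column. The sufficiently scattered assumption requires this up to norm $0.1005$.

| Noise | $\kappa$ | $2\kappa$ | $1/\sqrt{C-4\kappa^2}$ |
|---|---|---|---|
| Symmetric, 20% | 1.25 | 2.50 | 0.103 |
| Symmetric, 50% | 2.01 | 4.03 | 0.109 |
| Pair, 20% | 1.29 | 2.58 | 0.104 |
| Pair, 45% | 3.16 | 6.32 | 0.129 |

Pair flipping has zero entries, so Theorem 1 applies to it directly but Theorem 2 does not. Replacing a small fraction of the labels by uniformly random ones puts $T$ in $\mathbb T^\circ$ and changes $\kappa$ only slightly.

### 6.2 The boundary of the parameter space

The theorems do not prevent the sigmoid weights from diverging. In that limit, the constraint $\hat T\ge0$ can itself create a trap. For common noise matrices, a convex program in the inverse matrix avoids it.

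**Proposition 2.**

(a) *Let $C\ge3$, let anchor points exist, and let $T$ be pair flipping with rate in $(0,1/2)$. Then $I$ is isolated among the nonnegative enclosing matrices.*

(b) *Let $W=T^{-1}$ satisfy $W_{ii}\ge1$ and $W_{ii}>W_{ji}$ for all $j\ne i$. If the posterior is $r$-scattered with $r>\kappa$, then $W$ is the unique solution of*
$$\max_V\ \sum_i\log V_{ii}\quad\text{subject to}\quad\mathbf 1^\top V=\mathbf 1^\top,\quad V_{ii}>0,\quad V\tilde\eta(X)\ge0\ \text{ a.s.}$$
*The hypothesis on $W$ holds for diagonally dominant symmetric flipping, for pair flipping with rate below $1/2$, and whenever all noise rates are below $\sqrt2-1$.*

## 7 Discussion and Conclusion

Once the scattering radius exceeds $2\kappa$, volume minimization has no spurious local minimum in the parameter space of VolMinNet. For noise rates below $1/2$, it has no spurious critical point there either. The geometric threshold is exact, and its form in terms of $\kappa$ is asymptotically tight within a factor of 2.

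Theorem 2 concerns the population objective with an unrestricted classifier and no weight decay. Its constants depend on the distribution and are not explicit. It does not show that every gradient trajectory converges, since weights can diverge or $\hat T$ can become singular. Whether the usual initialization avoids these outcomes remains open.

## References

- Barbarino, G., Gillis, N., and Saha, S. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291, 2025.
- Chan, T.-H., Chi, C.-Y., Huang, Y.-M., and Ma, W.-K. A convex analysis-based minimum-volume enclosing simplex algorithm for hyperspectral unmixing. *IEEE Trans. Signal Process.*, 2009.
- Chan, T.-H., Ma, W.-K., Ambikapathi, A., and Chi, C.-Y. A simplex volume maximization framework for hyperspectral endmember extraction. *IEEE Trans. Geosci. Remote Sens.*, 2011.
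- Craig, M. D. Minimum-volume transforms for remotely sensed data. *IEEE Trans. Geosci. Remote Sens.*, 1994.
- de Juan, X., Mazuelas, S., Zhu, Y., and Scott, C. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829, 2026.
- Fu, X., Ma, W.-K., Huang, K., and Sidiropoulos, N. D. Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain. *IEEE Trans. Signal Process.*, 2015.
- Ge, R. and Zou, J. Intersecting faces: Non-negative matrix factorization with new guarantees. *ICML*, 2015.
- Klee, V. Facet-centroids and volume minimization. *Studia Sci. Math. Hungar.*, 1986.
- Li, X., Liu, T., Han, B., Niu, G., and Sugiyama, M. Provably end-to-end label-noise learning without anchor points. *ICML*, 2021.
- Lin, C.-H., Ma, W.-K., Li, W.-C., Chi, C.-Y., and Ambikapathi, A. Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case. *IEEE Trans. Geosci. Remote Sens.*, 2015.
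- Lin, C.-H., Wu, R., Ma, W.-K., Chi, C.-Y., and Wang, Y. Maximum volume inscribed ellipsoid: A new simplex-structured matrix factorization framework via facet enumeration and convex optimization. *SIAM J. Imaging Sci.*, 2018.
- Liu, T. and Tao, D. Classification with noisy labels by importance reweighting. *IEEE TPAMI*, 2016.
- Packer, A. NP-hardness of largest contained and smallest containing simplices for V- and H-polytopes. *Discrete Comput. Geom.*, 2002.
- Patrini, G., Rozza, A., Menon, A. K., Nock, R., and Qu, L. Making deep neural networks robust to label noise: A loss correction approach. *CVPR*, 2017.
- Tanno, R., Saeedi, A., Sankaranarayanan, S., Alexander, D. C., and Silberman, N. Learning from noisy labels by regularized estimation of annotator confusion. *CVPR*, 2019.
- Zhang, Y., Niu, G., and Sugiyama, M. Learning noise transition matrix from only noisy labels via total variation regularization. *ICML*, 2021.
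- Zhu, Z., Song, Y., and Liu, Y. Clusterability as an alternative to anchor points when learning with noisy labels. *ICML*, 2021.

## A Appendix

### A.1 Proof of Proposition 1

Part (a) is immediate. For (b), the squared distance from $\mathbf 1$ to the ray through a nonzero $v\ge0$ is $C-(\mathbf 1^\top v)^2/\|v\|_2^2$.

For (c), every $v\in\mathcal R_r$ has $v_j\le1+r$ and $\mathbf 1^\top v\ge C-r\sqrt C$. So $v/\mathbf 1^\top v$ lies in the polytope $\{p\in\Delta:p_j\le1/k\text{ for all }j\}$. Its vertices are the uniform distributions on $k$ classes. ∎

### A.2 Proof of Theorem 1

We first prove three lemmas. The first is the main step.

**Lemma 1.** *Let the posterior be $r$-scattered. Let $\hat T$ be enclosing and satisfy (3), with $\max_i\|B_i\|<r/2$. Then $A$ is doubly stochastic, and $B_{ji}=1$ whenever $A_{ij}>0$.*

*Proof.* Put $m_j=\max_iB_{ji}$. Since $\mathbf 1\in\mathcal K$, we have $A\mathbf 1\ge0$. The identity $B(A\mathbf 1)=\mathbf 1$ then gives $m_j>0$. Define weights $y_j$ and vectors $v_i$ by
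$$y_j=\max(2-m_j,0)\in[0,2],\qquad (v_i)_j=1-y_jB_{ji}.$$
We have $y_jB_{ji}\le y_jm_j\le1$, so $v_i\ge0$. Also $\|v_i-\mathbf 1\|\le2\|B_i\|<r$. Hence $v_i\in\mathcal K$ and $a_i\cdot v_i\ge0$.

The entries of $A$ sum to $C$. By (3),
$$\sum_ia_i\cdot v_i=C-\sum_jy_j(BA)_{jj}=C-\sum_jy_j\le\sum_jm_j-C\le0 .$$
Therefore $a_i\cdot v_i=0$ for every $i$. For small $\varepsilon>0$, the vector $v_i+\varepsilon e_j$ is still in $\mathcal R_r$. Thus $\varepsilon A_{ij}=a_i\cdot(v_i+\varepsilon e_j)\ge0$, and $A$ is stochastic.

It follows that $1=\sum_iB_{ji}A_{ij}\le m_j$ for each $j$. By (3), these are all equalities. So $B_{ji}=m_j=1$ whenever $A_{ij}>0$. Finally, $1=\sum_jA_{ij}B_{ji}=\sum_jA_{ij}$. ∎

**Lemma 2.** *Suppose $A$ satisfies the conclusion of Lemma 1 and is not a permutation matrix. Then there is a matrix $D$, with $\mathbf 1^\top D=0$ and support contained in that of $A$, such that $\det(A+tD)=(1+t^2)\det A$.*

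*Proof.* Some row $i$ has positive entries in two columns $j\ne l$. Set
$$D=(e_i-Ae_j)e_j^\top-(e_i-Ae_l)e_l^\top .$$
Its support and column sums are as required. Moreover,
$$BD=(B_i-e_j)e_j^\top-(B_i-e_l)e_l^\top .$$
Only columns $j$ and $l$ of $BD$ are nonzero, and $B_{ji}=B_{li}=1$. Hence
$$\det(I+tBD)=\det\begin{pmatrix}1&-t\\ t&1\end{pmatrix}=1+t^2.\qquad∎$$

**Lemma 3.** *Let $\hat T$ be enclosing. Suppose there is $\varepsilon>0$ such that $B(\mathbf 1-e_i+w)\in\mathcal K$ for every $i$ and every $w$ with $w_i=0$ and $\|w\|_\infty\le\varepsilon$. Then $\hat T$ is a strict local minimum of (1).*

*Proof.* Write a nearby element of $\mathcal A$ as $(I+E)A$, so that $\mathbf 1^\top E=0$. Applying its $i$th row to the given vectors yields $\sum_{j\ne i}E_{ij}(1+w_j)\ge0$. Choose $w_j=-\varepsilon\operatorname{sign}(E_{ij})$ for $j\ne i$, and sum over $i$:
$$-\operatorname{tr}E=\sum_{i\ne j}E_{ij}\ge\varepsilon\sum_{i\ne j}|E_{ij}|\ge\frac\varepsilon2\sum_{i,j}|E_{ij}| .$$
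The last step uses the zero column sums. Thus $\log\det(I+E)=\operatorname{tr}E+O(\|E\|^2)<0$ for small $E\ne0$. ∎

We now prove the theorem. Lemma 3 with $B=I$ shows that $T$ is a strict local minimum when $r>1$.

Lemma 1 applies to the critical point $\hat T$. If $A$ is a permutation matrix, (i) holds. Otherwise take $D$ from Lemma 2. The matrix $A+tD$ is stochastic for small $|t|$, so $\hat T_t=T(A+tD)^{-1}$ is the curve in (ii).

For the last claim, we use only the conclusion of Lemma 1 and the two additional hypotheses. Since $T=\hat TA$ and $T_{jj}>1/2$, each row of $\hat T$ has an entry above $1/2$. These entries lie in different columns. Reorder the columns so that $\gamma_k=\hat T_{kk}-1/2>0$ for all $k$. Then $\hat T_{jk}-1/2\le-\gamma_k$ for $j\ne k$, and
$$0<T_{jj}-\tfrac12=\sum_k(\hat T_{jk}-\tfrac12)A_{kj}\le\gamma_jA_{jj}-\sum_{k\ne j}\gamma_kA_{kj}.\tag{4}$$
In particular $A_{jj}>0$, so $B_{jj}=1$.

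Fix $j$, and let $l$ maximize $|B_{jl}|/\gamma_l$. If $l\ne j$, then $(BA)_{jl}=0$ and (4) give
$$|B_{jl}|A_{ll}\le\sum_{k\ne l}|B_{jk}|A_{kl}\le\frac{|B_{jl}|}{\gamma_l}\sum_{k\ne l}\gamma_kA_{kl}<|B_{jl}|A_{ll},$$
which is impossible. So $j$ is the only maximizer.

If $A_{ij}>0$ with $i\ne j$, then $B_{ji}=B_{jj}=1$, and therefore $\gamma_i>\gamma_j$. But double stochasticity gives $\sum_{i,j}A_{ij}(\gamma_i-\gamma_j)=0$. Hence $A=I$. ∎

### A.3 Proof of Theorem 2

**Lemma 4.** *Every strict local minimum $T^*\in\mathbb T^\circ$ of (1) is a limit, as $\lambda\to0$, of the matrices of local minima of $\mathcal L_\lambda$.*

*Proof.* Let $\ell(\hat T)=\mathbb E\min_{p\in\Delta}\mathrm{KL}(\tilde\eta(X)\,\|\,\hat Tp)$. This function is continuous and nonnegative on $\mathbb T^\circ$, and it vanishes exactly at enclosing matrices. Up to a constant, $\min_h\mathcal L_\lambda=\ell+\lambda\log|\det\hat T|$.

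Minimize this over a compact neighborhood of $T^*$ in which $T^*$ is the only enclosing matrix with volume at most $|\det T^*|$. The minimizers satisfy
$$\ell(\hat T)+\lambda\log|\det\hat T|\le\lambda\log|\det T^*|.$$
Each of their limit points is therefore enclosing and has volume at most $|\det T^*|$. So the minimizers converge to $T^*$, and they are interior for small $\lambda$. ∎

Lemma 4 and Theorem 1 give the existence claim.

For the remaining claims, take any sequence of points of the stated kind with $\lambda\to0$. Pass to a subsequence on which $\hat T\to\hat T^0$. It suffices to prove the conclusions along this subsequence. Indeed, a failure of (a) would give a sequence whose error divided by $\lambda$ tends to infinity. A failure of (b) would give one whose error stays above $\varepsilon$.

Below, "uniformly" means in essential supremum over $x$, and $\tau=\min_{i,j}T_{ij}>0$.

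**Step 1: first-order identities.** Put
$$\hat W=\hat T^{-1},\qquad q=\hat Th,\qquad g_k=1-\tilde\eta_k/q_k,\qquad\nu=\hat T^\top g.$$
The pointwise gradient of the cross-entropy in $h$ is $\nu-\mathbf 1$, and $h\cdot\nu=q\cdot g=0$. Optimality of $h$ therefore gives $\nu\ge0$ and $\nu_ih_i=0$.

Differentiating along $\hat T(I+t(e_i-e_j)e_j^\top)$ gives $\mathbb E[\nu_ih_j]=\lambda$ for $i\ne j$. Thus
$$\mathbb E[\nu_ih]=\lambda(\mathbf 1-e_i),\qquad\mathbb E\nu_i=\lambda(C-1).\tag{5}$$
Also, $\nu_k\ge0$ implies $q_k\ge\hat T_{kk}\tilde\eta_k\ge\tau/C$.

**Step 2: the limit is enclosing.** At a local minimum, the second derivative along $\hat T+t(e_k-e_l)e_j^\top$, with $h$ fixed, is nonnegative. For $k\ne l$ this gives
$$\lambda(\hat W_{jk}-\hat W_{jl})^2\le\mathbb E\big[h_j^2(\tilde\eta_k/q_k^2+\tilde\eta_l/q_l^2)\big]\le C^2/\tau^2 .$$
Since $\sum_l\hat W_{jl}\hat T_{lj}=1$ is an average of the entries in row $j$, we obtain $\hat W=O(\lambda^{-1/2})$. At a stationary point with $|\det\hat T|\ge d$, the matrix $\hat W$ is bounded.

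In both cases $g=\hat W^\top\nu$ and $q_k-\tilde\eta_k=q_kg_k$. By (5),
$$\mathbb E\|q-\tilde\eta\|=O(\lambda\|\hat W\|)\to0 .$$
It follows that $\tilde\eta(X)\in\hat T^0\Delta$ almost surely. The cone $\mathcal K$ has nonempty interior, so $\hat T^0$ is invertible and enclosing. Consequently $\hat W$ is bounded, $A\to A^0$, $B\to B^0$, and
$$\mathbb E\|q-\tilde\eta\|=O(\lambda).\tag{6}$$

**Step 3: the limit satisfies (3).** We have $A^0\eta\in\Delta$, and $\hat TA^0\eta\to\tilde\eta$ uniformly. Optimality of $h$ gives
$$\mathrm{KL}(\tilde\eta\,\|\,q)\le\mathrm{KL}(\tilde\eta\,\|\,\hat TA^0\eta).$$
By Pinsker's inequality, $q\to\tilde\eta$ uniformly. Hence $\xi:=Bh=T^{-1}q\to\eta$ uniformly.

Define $z_i=\mathbb E[\nu_i\eta]/\lambda\ge0$. By (5), $\mathbb E[\nu_i\xi]/\lambda=B(\mathbf 1-e_i)$ and $\mathbb E\nu_i/\lambda$ is bounded. Therefore
$$z_i\to B^0(\mathbf 1-e_i)\ge0.$$
So $B^0_{ji}\le(B^0\mathbf 1)_j$ for all $i,j$. Summing the row maxima gives (3) for $B^0$. Since $\hat T^0$ is stochastic and $r>2\kappa$, Lemma 1 applies to it.

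Whenever $A^0$ is a permutation matrix, it equals $I$. This is because $T$ is diagonally dominant, and each diagonal entry of $\hat T^0$ is a largest entry of its column.

Under the hypothesis of (b), the last part of Section A.2 shows that $A^0$ is a permutation matrix. Then $\hat T\to T$, and $h=A\xi\to\eta$ uniformly. This proves (b).

**Step 4: a linear bound on negative entries.** From now on, assume that the scattering is witnessed. We have $A\eta=h-\hat W(q-\tilde\eta)$. By (6), every entry of $A\,\mathbb E[\eta\mid X\in G_l]$ is at least $-O(\lambda)$. Each $v\in\mathcal R_r$ is a nonnegative combination of these class proportions, with bounded total weight $\mathbf 1^\top v$. Hence
$$a_i\cdot v\ge-O(\lambda)\quad\text{uniformly over }v\in\mathcal R_r.\tag{7}$$

Since $A^0$ is doubly stochastic, $B^0\mathbf 1=\mathbf 1$ and $z_i\to\mathbf 1-B^0_i$. Because $r>2\kappa\ge\kappa+1$, both $z_i$ and $z_i+e_j$ eventually lie in $\mathcal R_r$. Moreover,
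$$\lambda\sum_ia_i\cdot z_i=\mathbb E[\nu\cdot A\eta]=\mathbb E[g\cdot(\tilde\eta-q)]=-\mathbb E\sum_kq_kg_k^2\le0 .$$
Together with (7), this gives
$$|a_i\cdot z_i|=O(\lambda).\tag{8}$$
Applying (7) to $z_i+e_j$ now yields $A_{ij}\ge-O(\lambda)$.

The vector $A\eta$ sums to one, so it is uniformly within $O(\lambda)$ of a point $h'\in\Delta$. Since $\tilde\eta_k\ge\tau$,
$$\mathrm{KL}(\tilde\eta\,\|\,q)\le\mathrm{KL}(\tilde\eta\,\|\,\hat Th')=O(\lambda^2).$$
Thus $q-\tilde\eta$, $g$ and $\xi-\eta$ are all uniformly $O(\lambda)$.

**Step 5: the limit is not a saddle.** Suppose $A^0$ is not a permutation matrix. Take $D$ from Lemma 2 for $A^0$, and let $c$ be the smallest positive entry of $A^0$.

The entries of $A$ and $\xi$ are bounded and at least $-O(\lambda)$. As $h=A\xi$, there is a constant $K_1>0$ such that $h_i\ge A_{ij}\xi_j-K_1\lambda$ for all $i,j$. Define
$$\xi'_j=\begin{cases}\xi_j&\text{if }\xi_j\ge4K_1\lambda/c,\\0&\text{otherwise.}\end{cases}$$
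Then $\xi'-\xi=O(\lambda)$ uniformly. If $D_{ij}\ne0$, then eventually $A_{ij}\ge c/2$, and so $h_i\ge c\,\xi'_j/4$. Consequently
$$h_t=h+tD\xi',\qquad\hat T_t=T(A+tD)^{-1}$$
is an admissible, uniformly continuous path for small $|t|$. Its prediction is
$$q_t=\hat T_th_t=q+t\,T(A+tD)^{-1}D(\xi'-\xi).$$

The derivatives $\dot q$ and $\ddot q$ at $t=0$ are uniformly $O(\lambda)$, and their entries sum to zero. The second derivative of the cross-entropy is therefore
$$\mathbb E\Big[\sum_k\tilde\eta_k\dot q_k^2/q_k^2+g\cdot\ddot q\Big]=O(\lambda^2).$$
By Lemma 2 and $A\to A^0$, the second derivative of $\lambda\log|\det\hat T_t|$ is $-(2+o(1))\lambda$. The total is negative for small $\lambda$, which contradicts local minimality. Hence $A^0=I$.

**Step 6: the rate.** Now $z_i\to\mathbf 1-e_i$. For $j\ne i$, the vector $z_i-e_j/2$ eventually lies in $\mathcal R_r$. By (7) and (8), $A_{ij}\le O(\lambda)$. Step 4 and the unit column sums then give $A=I+O(\lambda)$. Therefore $\hat T=T+O(\lambda)$, and $h=A\xi=\eta+O(\lambda)$ uniformly. This proves (a). ∎

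### A.4 Proof of Theorem 3

In both parts we construct an invertible $A$ with $\mathbf 1^\top A=\mathbf 1^\top$. We let $\eta(X)$ be uniform on the vertices of the polytope $\{p\in\Delta:Ap\ge0\}$. Then $\mathcal K=\{v\ge0:Av\ge0\}$, and $\hat T=TB$ is enclosing. Two facts need checking:

1. The rows of $A$ are nonnegative on $\mathcal R_r$. This gives $r$-scattering.
2. $B(\mathbf 1-e_i+w)\ge0$ for all small $w$ with $w_i=0$. By Lemma 3, this gives strict local minimality.

**Part (a).** Choose $\alpha$ with $\max(1,r/2)<1/\alpha<R$. Then choose $\beta\in(0,1)$ with $1+\beta>r\alpha$. For large $m$, let $C=m+m^2$ and $s=1-\beta/m$. With blocks of sizes $m$ and $m^2$, set
$$A=\begin{pmatrix}-\alpha I+\frac{1+\alpha}{m}J&\frac{\beta}{m^2}J\\0&sI\end{pmatrix},\qquad
B=\begin{pmatrix}-\frac1\alpha I+\frac{1+1/\alpha}{m}J&-\frac{\beta}{sm^2}J\\0&\frac1sI\end{pmatrix}.$$
These matrices are inverse to each other, and their columns sum to one.

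Each of the first $m$ rows of $A$ has sum $1+\beta$ and norm tending to $\alpha$. On $\mathcal R_r$ its value is at least $1+\beta-r\|a_i\|$, which is positive for large $m$. The other rows are nonnegative. This proves fact 1.

The first $m$ coordinates of $B(\mathbf 1-e_i)$ are at least $1-\beta/s-(1+1/\alpha)/m$, which is positive for large $m$. The remaining coordinates equal $1/s$, except that coordinate $i$ is zero when $i>m$. In that case $(Bw)_i=w_i/s=0$. This proves fact 2.

The column norms of $B$ tend to $1/\alpha$ or to 1, so they are eventually below $R$. The matrix $A$ is not a permutation matrix.

**Part (b).** Let $N$ be the incidence matrix of a projective plane of order $n$, or of a triangle if $n=1$. Its row and column sums are $n+1$, and $NN^\top=nI+J$. By Hall's theorem, its columns can be ordered so that all diagonal entries are one. Put
$$A^0=\frac{N}{n+1},\qquad B^0=(A^0)^{-1}=\frac{(n+1)N^\top-J}{n}.$$
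Each column of $B^0$ has $n+1$ entries equal to 1 and $n^2$ entries equal to $-1/n$. Its norm is therefore $\sqrt{n+2}$. For small $\delta>0$, let
$$A=\frac{A^0-\delta^2U}{1-\delta^2},\qquad B=A^{-1}=(1-\delta^2)B^0+\delta^2U .$$

Each row of $A^0$ is at least $1-r/\sqrt{n+1}>0$ on $\mathcal R_r$, so fact 1 holds for small $\delta$. Every entry of $B(\mathbf 1-e_i)=\mathbf 1-B_i$ is at least $\delta^2(1-1/C)>0$, so fact 2 holds.

Now take
$$\hat T=(1-\delta)I+\delta(1-\delta)U+\delta^2B,\qquad T=\hat TA=(1-\delta)A+\delta(1-\delta)U+\delta^2I .$$
For small $\delta$, both matrices are invertible and stochastic with positive entries. The matrix $\hat T$ tends to $I$, so it is diagonally dominant. Each diagonal entry of $A$ is a largest entry of its column, so the term $\delta^2I$ makes $T$ diagonally dominant.

Finally, $T\to A^0$. Hence $\hat T\ne T$ for small $\delta$, and $\kappa\to\sqrt{n+2}$. Lemma 4 gives the claim about $\mathcal L_\lambda$. ∎

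### A.5 Proof of Proposition 2

**Part (a).** Column $j$ of $T$ has support $\{j,j+1\}$, with indices modulo $C$. Let $\hat T\ge0$ be enclosing and close to $I$. Anchor points give $A\ge0$. Since $A$ is close to $T$, both $A_{jj}$ and $A_{j,j-1}$ are positive. The identity $T=\hat TA$ then forces column $j$ of $\hat T$ to be supported in $\{j,j+1\}\cap\{j-1,j\}=\{j\}$. So $\hat T=I$.

**Part (b).** The matrix $W$ is feasible. For any feasible $V$, put $A=VT\in\mathcal A$, so that $V_{ii}=a_i\cdot We_i$. The vector $v_i=\mathbf 1-We_i/W_{ii}$ has $i$th coordinate zero and all other coordinates positive. It also satisfies $\|v_i-\mathbf 1\|\le\kappa<r$. Thus $a_i\cdot v_i\ge0$, and
$$\sum_i\log\frac{V_{ii}}{W_{ii}}\le\sum_i\Big(\frac{V_{ii}}{W_{ii}}-1\Big)=-\sum_ia_i\cdot v_i\le0 .$$
Equality requires $a_i\cdot v_i=0$ for every $i$. For $j\ne i$ and small $\varepsilon$, both vectors $v_i\pm\varepsilon e_j$ lie in $\mathcal R_r$, so $A_{ij}=0$. Hence $A=I$ and $V=W$.

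It remains to check the listed cases. For symmetric flipping, $W=U+(I-U)/\sigma$ with $\sigma\in(0,1]$, and the hypothesis is immediate.

Next suppose all noise rates are at most $\rho<1/2$. Put $\theta=\rho/(1-\rho)$ and $x=We_i$. Let $M_+$ be the total positive mass of $x$ outside coordinate $i$, and let $M_-$ be its total negative mass. For $k\ne i$,
$$T_{kk}x_k=-\sum_{l\ne k}T_{kl}x_l .$$
Summing over the positive coordinates gives $M_+\le\theta M_-$. Since $\mathbf 1^\top x=1$, it follows that $x_i\ge1$. Summing over the negative coordinates then gives $M_-\le\theta(x_i+M_+)$. Therefore
$$M_+\le\frac{\theta^2}{1-\theta^2}\,x_i,$$
which is less than $x_i$ when $\rho<\sqrt2-1$.

For pair flipping with rate $\rho<1/2$, we have $x_{i+k}=(-\theta)^kx_i$ for $0\le k<C$. So $x_i$ is again the unique largest entry. ∎
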